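# A cubic law for noise driven pacemakers in the linear regime

Claude

*Autonomous unpublished manuscript*

**A directed chain of damped neuronal populations can turn its own demographic noise into a rhythm. In the amplifier of Fanelli, Ginelli, Livi, Zagli and Zankoc [1], the rhythm gets more regular from node to node, but it also gets larger, and saturation ends the improvement. Here we ask how much regularity a given amplitude can buy. We work in the linear noise approximation, with bounded couplings, noise of order one on every species, and chains of any length. If $G$ is the largest variance of a node, the amplifier of [1] has a coherence time of order $\sqrt{\log G}$. Its links have rank one, and no chain of uniformly damped nodes with such links can exceed order $G$. With links of rank two, a precisely tuned chain of excitatory–inhibitory nodes reaches order $G^3$, and we prove that no chain of two-species nodes does better. With $m\ge2$ species per uniformly damped node, the best exponent lies between $2m-1$ and $3m$. If the activation function is linear near its midpoint, the cubic construction also works for the exact birth–death process over a long time window: nodes of volume of order $V$ keep time for $V^3/\log^6V$ periods, up to a constant.**

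Finite populations fluctuate, and near a stable focus their fluctuations take the form of quasi-cycles [2]. Ref. [1] arranged such populations along a directed chain and found that the linearized power spectrum narrows towards a single line. This suggests a pacemaker made only of damped parts. Later studies addressed loops [3], chains of self-sustained oscillators [4] and long range links [5]. To our knowledge, none asked how narrow the line can be made at a given amplitude.

Let $\zeta_k\in\mathbb R^m$ collect the rescaled fluctuations of the $m$ species on node $k=1,\dots,\Omega$. The linear noise approximation (LNA) of a directed chain reads

$$\frac{d\zeta_k}{d\tau}=E_k\zeta_k+S_k\zeta_{k-1}+\rho_k,\qquad S_1=0,\tag{1}$$

where the $\rho_k$ are independent white noises with covariances $B_k$. Fix $K\ge1$. We call the chain *admissible* if the eigenvalues of every $E_k$ have negative real part and

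$$\|E_k\|\le K,\qquad\|S_k\|\le K,\qquad K^{-1}\le B_k\le K.$$

We call it *damped* if, in addition, these real parts are at most $-1/K$. The nodes may all be different. Constants $c,C>0$, and those implicit in $\asymp$, may depend on $K$ and $m$, but never on $\Omega$.

In the stationary state, put $G=\max\{2,\max_k\langle|\zeta_k|^2\rangle\}$. Concentrations deviate from the fixed point by about $\zeta/\sqrt V$, so the linear regime requires $G\lesssim V$. A *readout* is a signal $u\cdot\zeta_k$ with $|u|=1$. Let $\Gamma(\tau)$ be its autocorrelation, $P(\omega)$ its power spectrum and $\sigma^2=\int P\,d\omega/2\pi$ its variance. Its coherence time is

$$T=\max_\omega P(\omega)/\sigma^2 .$$

A bound on $T$ also limits other measures of regularity. Any set of frequencies carrying half the power has measure at least $\pi/T$, and $\int(\Gamma/\sigma^2)^2d\tau\le T$.

A single weakly damped oscillator has $T\asymp G$. At the working point $r=50$, $D=10$ of [1], the amplifier has only $T\asymp\sqrt\Omega\asymp\sqrt{\log G}$. Tuning its peak gain to one raises this to $T\asymp G$ (Appendix A). The links of [1] transmit a single quantity, the difference between excitation and inhibition, and this forbids further progress. *In every damped chain whose links $S_k$ have rank at most one, every readout satisfies*

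$$T\le CG.\tag{2}$$

For arbitrary links we obtain a higher ceiling, which holds even if some nodes are close to a bifurcation. *In every admissible chain with $m=2$, every readout satisfies*

$$T\le CG^3.\tag{3}$$

The proof has two steps. First, $T$ is at most of order $G$ times the distance over which two independent signals can travel together (Appendix B). Second, this distance is at most of order $G^2$ (Appendix C).

To attain (3), we keep the nodes of [1] and change the links. Node $k$ has volume $V_k=\gamma_kV$ and excitatory and inhibitory concentrations $x_k,y_k$. In the time $\tau$, the two species are born at rates $Vf(s_{x_k})$, $Vf(s_{y_k})$ and die at rates $Vx_k$, $Vy_k$. Here $f(0)=1/2$, $f'(0)=1/4$ and

$$\begin{aligned}s_{x_k}&=-r_k\left(y_k-\tfrac12\right)+D_k\left(x_{k-1}-\tfrac12\right),\\ s_{y_k}&=\ \ r_k\left(x_k-\tfrac12\right)-\chi_kD_k\left(y_{k-1}-\tfrac12\right),\end{aligned}\tag{4}$$

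with no input to the first node. The positive numbers $\gamma_k,r_k,D_k$ are fixed and have period four. The only design variable is $\chi_k\in\{0,1\}$, which keeps or cuts an inhibitory link.

*For every $\varepsilon>0$ and every power of two $L\ge8$, the cuts can be placed so that, in the LNA, a chain of length $\Omega\asymp L^2$ has $G\asymp\sqrt L$, and its last excitatory population has $\sigma^2\asymp G$, $T\asymp G^3$ and*

$$\left|\Gamma(\tau)/\sigma^2-\cos\tau\right|\le\varepsilon\qquad\text{for }|\tau|\le cG^3.\tag{5}$$

*These chains are damped, with an absolute $K$. The other constants depend only on $\varepsilon$.*

The design is borrowed from Lyot's optical filter [6], in which birefringent plates of doubling thickness alternate with polarizers. The two senses of rotation in the $(x,y)$ plane act as polarizations that travel at different speeds, and a cut makes them interfere. A section of length $L$ then selects a band of width $1/L$, whereas the chain of [1] selects $1/\sqrt L$. Using $L$ sections narrows the band to $L^{-3/2}$, while the variance stays of order $\sqrt L$. Appendix E gives the proof.

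The effect survives at finite volume. *Suppose that $f:\mathbb R\to[0,1]$ equals $1/2+s/4$ in a neighbourhood of $s=0$. For large $V$, take the chain of (5) with the largest $L$ such that $\sqrt L\le V/\log^2V$. Start all populations from independent unbiased roundings of $V_k/2$, and put $\xi=\sqrt{V_\Omega}\,(x_\Omega-\frac12)$. Then the exact birth–death process satisfies*

$$\left|\frac{\langle\xi(\tau_0)\xi(\tau_0+\tau)\rangle}{\langle\xi(\tau_0)^2\rangle}-\cos\tau\right|\le2\varepsilon\qquad\text{for }V^5\le\tau_0\le V^6,\quad0\le\tau\le\frac{cV^3}{\log^6V}.\tag{6}$$

This is proved in Appendix F. It does not cover the logistic $f$ of [1], for which we claim only the LNA statement (5).

More species allow higher powers, but the growth remains polynomial. *Every readout of a damped chain with $m$ species per node satisfies*

$$T\le C\,(G^3\log^5G)^m.\tag{7}$$

*Conversely, for each $m\ge2$ there is a $K$ for which damped chains with arbitrarily large $G$ achieve*

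$$T\ge c\,G^{2m-1}.\tag{8}$$

*They also satisfy (5) with $G^{2m-1}$ in place of $G^3$.* The proofs are in Appendices D and E. For $m\ge3$ we do not determine the exact exponent.

The closest precedents concern other resources or other quantities. The coherence time of a chemical clock is proportional to its volume [7]. The dynamic range of a high-quality active bandpass filter of given total capacitance falls inversely with its quality factor [8]. Ganguli, Huh and Sompolinsky bounded the memory of linear networks in terms of dynamic range and network size [9], and the noise of a homogeneous scalar chain was recently computed in [10]. Our ceilings differ in that they constrain each node separately and leave the size of the device free. The dissipation–coherence bound for linear Langevin systems [11] concerns the slowest eigenvalue. It does not detect (5), where all eigenvalues stay fixed as $T$ diverges.

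The new design is also thermodynamically cheaper than the amplifier. Let $J$ be the drift matrix of (1). The entropy production rate derived in [1] is $\Pi_S=2\sum_k\langle|B_k^{-1/2}(J\zeta)_k|^2\rangle+\operatorname{Tr}J$, which is at most $C\Omega G$. Our chain therefore has $\Pi_S\le CT^{5/3}$. In [1], $\Pi_S$ grows exponentially with $\Omega\asymp T^2$.

In conclusion, the optimal coherence time of a two-species directed chain in the linear regime is of order $G^3$. Our construction uses a long chain and exact tuning of the gain. Its tolerance to disorder remains open, as do the limits of chains that exploit saturation.

## Appendix A. Transfer functions, and the original amplifier.

Define

$$R_k=(\mathrm i\omega-E_k)^{-1},\qquad A_k=R_kS_k,\qquad\Phi_{kl}=A_k\cdots A_{l+1},\qquad\Phi_{kk}=1.$$

The resolvent $\mathcal R=(\mathrm i\omega-J)^{-1}$ has blocks $\mathcal R_{kl}=\Phi_{kl}R_l$ for $l\le k$, and zero otherwise. The spectral matrix of node $k$ is

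$$\mathcal P_k=\sum_{l\le k}\mathcal R_{kl}B_l\mathcal R_{kl}^*=A_k\mathcal P_{k-1}A_k^*+R_kB_kR_k^*,\qquad\int\operatorname{Tr}\mathcal P_k\,d\omega\le2\pi G.\tag{A1}$$

The term $l=k$ gives $P\ge K^{-1}(|\omega|+K)^{-2}$, so every readout has $\sigma^2\ge c$. For $|\omega|\ge4K$ we have $\|A_k\|\le1/3$ and $P\le C$. Thus only peaks in $|\omega|\le4K$ matter for the ceilings. On $|\omega|\le4K+1$ we use $\|R_k^{-1}\|\le C$ without further mention. We write $\|\wedge^dM\|$ for the product of the $d$ largest singular values of $M$, which vanishes if $d$ exceeds the rank.

Consider the chain of [1] with equal volumes. For $k\ge2$,

$$E_k=-1+\frac14\begin{pmatrix}-D&D-r\\ r-D&D\end{pmatrix},\qquad S_k=\frac D4\begin{pmatrix}1\\1\end{pmatrix}\begin{pmatrix}1&-1\end{pmatrix}.$$

Assume $\omega_1^2=r(r-2D)/16>1$. The difference of the two species passes through a node with gain

$$g=-\frac{Dr/8}{(1+\mathrm i\omega)^2+\omega_1^2},\qquad|g|^2=\frac{(Dr/8)^2}{(\omega^2-\omega_1^2+1)^2+4\omega_1^2}.$$

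Its spectrum on node $k$ is therefore $\asymp(1+\omega^2)^{-1}\sum_{n<k}|g|^{2n}$. It drives the next node through a bounded transfer function, whose excitatory component is nonzero for $\omega\ne0$.

The maxima of $|g|$ are nondegenerate and equal $g_*=Dr/(16\omega_1)$. By Laplace's method, the $n$th term of the spectrum has integral $\asymp g_*^{2n}/\sqrt{n+1}$.

If $g_*>1$, as for $r=50$, $D=10$, the last excitatory population has $\max P\asymp g_*^{2\Omega}$ and $\sigma^2\asymp G\asymp g_*^{2\Omega}/\sqrt\Omega$. Hence $T\asymp\sqrt{\log G}$. If $g_*=1$, as for $r=96/7$, $D=3$, then $\max P\asymp\Omega$ and $\sigma^2\asymp G\asymp\sqrt\Omega$. Hence $T\asymp G$, and (2) is sharp.

## Appendix B. On the curvature of the power spectrum.

Put

$$W=\max_j\ \sup_{|\omega|\le4K+1}\ \sum_{i\le j}\|\wedge^2\mathcal R_{ji}\|.$$

We show that every readout of an admissible chain satisfies

$$T\le C(1+W)\,G.\tag{B1}$$

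Write $P=\sum|H|^2$, where $H=u^{\mathsf T}\mathcal R_{kl}v$ and the sum runs over the nodes $l\le k$ and the columns $v$ of $B_l^{1/2}$. Fix one term. For $l\le i\le k$ define

$$X_i=\mathcal R_{il}v,\qquad Y_i=u^{\mathsf T}\mathcal R_{ki},\qquad t_i=Y_iX_i.$$

Since $\mathcal R'=-\mathrm i\mathcal R^2$, we have $H'=-\mathrm i\sum_it_i$ and $H''=-2\sum_{i\le j}Y_j\mathcal R_{ji}X_i$. Therefore

$$HH''-H'^2=-2\sum_{i\le j}\Delta_{ji}-\sum_it_i^2,\qquad\Delta_{ji}=H\,Y_j\mathcal R_{ji}X_i-t_it_j.$$

Every path from $l$ to $k$ crosses every node in between. For $i\le j$ this gives

$$X_j=\mathcal R_{ji}R_i^{-1}X_i,\qquad Y_i=Y_jR_j^{-1}\mathcal R_{ji},\qquad H=Y_jR_j^{-1}X_j.$$

It follows that $\Delta_{ji}$ is a $2\times2$ determinant:

$$\Delta_{ji}=\det\left[\begin{pmatrix}Y_jR_j^{-1}\\Y_j\end{pmatrix}\mathcal R_{ji}\begin{pmatrix}R_i^{-1}X_i&X_i\end{pmatrix}\right],\qquad|\Delta_{ji}|\le C|Y_j|^2\,\|\wedge^2\mathcal R_{ji}\|\,|X_i|^2.$$

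Moreover,

$$(|H|^2)''\ge2|H'|^2-2|HH''|\ge-2|HH''-H'^2|.$$

Now sum over $l$ and $v$. The $Y_j$ do not depend on them and satisfy $\sum_j|Y_j|^2\le KP$, while $\sum_{l,v}|X_i|^2=\operatorname{Tr}\mathcal P_i$. With $M=\max_{i,\omega}\operatorname{Tr}\mathcal P_i$, we obtain

$$P''\ge-\kappa^2P\quad\text{on }|\omega|\le4K+1,\qquad\kappa^2=C(1+W)M\ge1.$$

Within distance $1/\kappa$ of a global maximum in $|\omega|\le4K$, the spectrum stays above half its maximum. Thus $T\le C\kappa$ for every readout. Applying this to the coordinate readouts gives $M\le C\kappa G$. Substituting in the definition of $\kappa$ yields $\kappa\le C(1+W)G$, which proves (B1).

If the links have rank at most one, then $\wedge^2\mathcal R_{ji}=0$ for $i<j$. In a damped chain, Cramer's rule gives $\|R_j\|\le C/(1+|\omega|)$. Hence $W\le C$, and (2) follows.

## Appendix C. Bounding the joint memory of two species.

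Let $m=2$. We prove $W\le CG^2$, which together with (B1) gives (3).

Fix a frequency $\omega_*$ and put $n_k=\|R_k(\omega_*)\|$. The smallest singular value of $\mathrm i\omega-E_k$ is 1-Lipschitz in $\omega$, so $\|R_k\|\ge n_k/2$ for $|\omega-\omega_*|\le1/n_k$. Since $\operatorname{Tr}\mathcal P_k\ge\|R_k\|^2/K$, (A1) implies $n_k\le CG$.

Let $w=c_0/G$, with $c_0\le1/(16\pi K)$ so small that $t_k=w^2n_k^2\le1$ for all $k$. A bar denotes the average over $|\omega-\omega_*|\le w$. The identity

$$\det R_k(\omega_*+\delta)\,\det R_k(\omega_*-\delta)=\frac{(\det R_k(\omega_*))^2}{\det(1+\delta^2R_k(\omega_*)^2)}$$

gives

$$\overline{\log|\det R_k|}\ge\log|\det R_k(\omega_*)|-t_k.\tag{C1}$$

Put $\pi_k=\sqrt{\det\mathcal P_k}$ and $\Theta_k=\exp\overline{\log\pi_k}$, with $\pi_0=\Theta_0=0$. We derive two recursions for $\Theta_k$.

First, Minkowski's determinant inequality says that $\sqrt{\det}$ is superadditive on nonnegative $2\times2$ matrices [12]. By (A1),

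$$\pi_k\ge|\det A_k|\,\pi_{k-1}+|\det R_k|/K.$$

Geometric means are superadditive too, and $\det A_k=\det R_k\det S_k$. So (C1) gives

$$\Theta_k\ge e^{-t_k}\Big(|\det A_k(\omega_*)|\,\Theta_{k-1}+|\det R_k(\omega_*)|/K\Big).\tag{C2}$$

Second, let $N_k=R_kB_kR_k^*$. The eigenvalues of $\mathcal P_k^{-1/2}N_k\mathcal P_k^{-1/2}$ lie in $[0,1]$. On the averaging window, the largest is at least $n_k^2/(4K\operatorname{Tr}\mathcal P_k)$. Hence

$$|\det A_k|\,\pi_{k-1}=\sqrt{\det(\mathcal P_k-N_k)}\le\pi_k\exp\left(-\frac{n_k^2}{8K\operatorname{Tr}\mathcal P_k}\right).$$

By (A1) and Jensen's inequality, $\overline{1/\operatorname{Tr}\mathcal P_k}\ge w/(\pi G)$. Our choice of $c_0$ ensures $n_k^2w/(8\pi KG)\ge2t_k$. Taking geometric means and using (C1), we find

$$\Theta_k\ge e^{t_k}\,|\det A_k(\omega_*)|\,\Theta_{k-1}.\tag{C3}$$

Average (C2) and (C3). Since $\cosh t_k\ge1$ and $t_k\le1$,

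$$\Theta_k\ge|\det A_k(\omega_*)|\,\Theta_{k-1}+c\,|\det R_k(\omega_*)|.$$

Iteration yields

$$c\sum_{l\le k}|\det\mathcal R_{kl}(\omega_*)|\le\Theta_k\le\overline{\operatorname{Tr}\mathcal P_k}\le\pi G/w=CG^2,$$

as required.

## Appendix D. A ceiling for any number of species.

We prove (7). The chain is damped throughout this appendix.

### Contribution of the nearby nodes.

Let $\varphi$ be a rational function of degree $N$ that vanishes at infinity and whose poles $\nu$ satisfy $\operatorname{Im}\nu\ge1/K$. It lies in the span of the $N$ orthonormal Takenaka–Malmquist functions of these poles, whose squared moduli on the real axis are $\operatorname{Im}\nu/(\pi|\omega-\nu|^2)$ [13]. By Cauchy–Schwarz, $|\varphi(\omega)|^2\le(KN/\pi)\int|\varphi|^2$.

Apply this to each $H$ of Appendix B. For $n\ge1$, the nodes within distance $n$ of a readout contribute at most $Cn\sigma^2$ to $P(\omega)$. In particular,

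$$\sum_{k-n\le l\le k}\|\Phi_{kl}\|^2\le CGn\qquad(|\omega|\le4K+1).\tag{D1}$$

Let $\ell_d$ be the least positive integer such that $\|\wedge^d\Phi_{kl}(\omega)\|\le1/2$ for all $\omega$ and all $k-l\ge\ell_d$. Thus $\ell_{m+1}=1$. By submultiplicativity,

$$\|\wedge^d\Phi_{kl}\|\le2^{-\lfloor(k-l)/\ell_d\rfloor}\qquad(k-l\ge\ell_d).\tag{D2}$$

The nodes at distance at least $\ell_1$ therefore contribute at most $C\ell_1$ to $P$. Together with the bound for nearby nodes, this gives $T\le C\ell_1$. We shall prove

$$\ell_d\le CG^3\,\ell_{d+1}\log^5(G\ell_d),\qquad1\le d\le m.\tag{D3}$$

Descending induction on $d$ then gives $\log\ell_d\le C\log G$, and hence (7).

### Selecting a segment that adds little noise.

Put $n=\ell_d-1$, $p=CG\ell_d$, $\mathcal L=\log p$ and $\lambda=\lceil C\ell_{d+1}\mathcal L\rceil$, with large constants. We may assume $n\ge CG\lambda\mathcal L^2$, since otherwise (D3) already holds.

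By minimality of $\ell_d$, there are a frequency $|\omega_*|\le4K$ and a segment, relabelled $0,\dots,n$, with $\|\wedge^d\Phi_{n0}(\omega_*)\|>1/2$. Matrices without an argument are now evaluated at $\omega_*$. Let the rows of $Y$ be the adjoints of the top $d$ left singular vectors of $\Phi_{n0}$, and set

$$Y_i=Y\Phi_{ni},\qquad Q_i=\sum_{l=0}^i\Phi_{il}\Phi_{il}^*,\qquad U_i=Y_iQ_iY_i^*=\sum_{l=0}^iY_lY_l^*.$$

By (D1), $Q_i\le p$. The matrices $U_i$ increase, with $\det U_0\ge1/4$ and $\det U_n\le p^d$. So there is an interval of nodes $I=(a,b]$ with $|I|\ge cn/\mathcal L$ and $\det U_b\le2\det U_a$.

Replace $Y$ by $U_a^{-1/2}Y$. Then $U_a=1$ and $\operatorname{Tr}(U_b-1)\le\det U_b-1\le1$. For $i\in I$ define $X_i=\Phi_{ia}Q_aY_a^*$. Since $X_iX_i^*\le\Phi_{ia}Q_a\Phi_{ia}^*\le Q_i$, we have

$$Y_iX_i=1,\qquad\|X_i\|^2\le p,\qquad\sum_{i\in I}\|Y_i\|^2\le1.\tag{D4}$$

In particular the singular values of $Y_i$ lie in $[p^{-1/2},1]$, and its pseudoinverse satisfies $\|Y_i^+\|^2\le p$.

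For $k\le i$ in $I$, put $Z_{ik}=\Phi_{ik}-X_iY_k$. For a row $y$ and a column $x$, the Schur complement formula gives

$$yZ_{ik}x=\det\left[\begin{pmatrix}Y_i\\y\end{pmatrix}\Phi_{ik}\begin{pmatrix}X_k&x\end{pmatrix}\right].$$

Thus $\|Z_{ik}\|\le p^{d/2}\|\wedge^{d+1}\Phi_{ik}\|$. By (D2) and the choice of $\lambda$,

$$\|Z_{ik}\|\le p^{-1}e^{-(i-k)/\lambda}\qquad(i-k>\lambda).\tag{D5}$$

By (D1), (D4) and Markov's inequality, at least half of the nodes $l\in I$ satisfy

$$\|Y_l\|^2\le\frac C{|I|},\qquad\sum_{k>l}e^{-2(k-l)/\lambda}\|Y_k\|^2\le\frac{C\lambda}{|I|},\qquad\sum_{l\le i\le l+\lambda}\|\Phi_{il}\|^2\le CG\lambda,\tag{D6}$$

where the sums are restricted to $I$. The numbers $v_l=\|\wedge^dY_l\|$ lie in $[p^{-d/2},1]$. Hence there is a set $\mathcal N$ of at least $cn/\mathcal L^2$ nodes satisfying (D6), on which $v_l$ varies by at most a factor of two. Let $N=\max\mathcal N$.

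### Detuning the segment.

For $l\in\mathcal N$ with $l<N$, define $h(\omega)=\det[Y_N\Phi_{Nl}(\omega)Y_l^+]$. Then

$$h(\omega_*)=1,\qquad|h(\omega)|\le(v_N/v_l)\,\|\Phi_{Nl}(\omega)\|^d\le2\|\Phi_{Nl}(\omega)\|^d.\tag{D7}$$

Let $\mathcal R$ now denote the resolvent at $\omega_*$ of the nodes $l+1,\dots,N$. Let $\mathcal X$ be the block column $(\Phi_{il}Y_l^+)_i$ and $\mathcal Y$ the block row $(Y_kR_k)_k$. The resolvent identity gives

$$Y_N\Phi_{Nl}(\omega_*+\delta)Y_l^+=1-\mathrm i\delta\,\mathcal Y(1+\mathrm i\delta\mathcal R)^{-1}\mathcal X.$$

With $\mathcal H=\mathcal R-\mathcal X\mathcal Y$, it follows that $h(\omega_*+\delta)=\det(1+\mathrm i\delta\mathcal H)/\det(1+\mathrm i\delta\mathcal R)$. Therefore

$$h(\omega_*+\delta)\,h(\omega_*-\delta)=\frac{\det(1+\delta^2\mathcal H^2)}{\det(1+\delta^2\mathcal R^2)}.\tag{D8}$$

The denominator has modulus at most $e^{Cn\delta^2}$, because $\mathcal R$ is block triangular with bounded diagonal blocks.

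For the numerator we use Schur's inequality: the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm [12]. We apply it after the similarity transformation that multiplies the block

$$\mathcal H_{ik}=\left[(\mathbf 1_{i\ge k}\Phi_{ik}-X_iY_k)-Z_{il}Y_l^+Y_k\right]R_k$$

by $e^{(i-k)/\lambda}$.

Consider first the term in parentheses. By (D5), the pairs with $i-k>\lambda$ contribute at most $Cn^2/p^2\le C$ to the squared norm. By (D1) and (D4), the other pairs contribute at most $C(nG\lambda+\lambda p)$.

The contribution of the last term factorizes. By (D5) and (D6), it is at most

$$C\Big(\sum_{i>l}e^{2(i-l)/\lambda}\|Z_{il}\|^2\Big)\,p\,\Big(\sum_{k>l}e^{-2(k-l)/\lambda}\|Y_k\|^2\Big)\le C\Big(G\lambda+\frac{\lambda p}{|I|}\Big)\frac{p\lambda}{|I|}\le CG^2\lambda^2\mathcal L^2.$$

By our assumption on $n$, the total is at most $CGn\lambda$. Hence (D8) has modulus at least $1/4$ for $|\delta|\le w=c(Gn\lambda)^{-1/2}$.

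By (D7), at least one of the two norms $\|\Phi_{Nl}(\omega_*\pm\delta)\|$ exceeds $c$. Summing over $l$ and integrating over $\delta$ in (A1) gives $G\ge cwn/\mathcal L^2$. That is, $n\le CG^3\lambda\mathcal L^4$, which proves (D3).

## Appendix E. Building the pacemaker.

Write $\delta=\big||\omega|-1\big|$. We first build a *base cell*, made of a bounded number of damped nodes. Its transfer matrix is diagonal in a fixed orthonormal basis, with entries $a(\omega)$ or $b(\omega)$ such that

$$\begin{aligned}&|a|^2,\ |b|^2\le(1+c\delta^2)^{-1}&&\text{for all }\omega,\\&|a|,\ |b|\ge1-C\delta^2,\quad|\arg(b/a)|\asymp\delta&&\text{for small }\delta.\end{aligned}\tag{E1}$$

### An excitatory–inhibitory cell with two speeds.

Put $(\xi_k,\eta_k)=\sqrt{V_k}\,(x_k-\frac12,\,y_k-\frac12)$. The LNA of (4) has $B_k=1/\gamma_k$ and

$$E_k=\frac1{\gamma_k}\begin{pmatrix}-1&-r_k/4\\r_k/4&-1\end{pmatrix},\qquad S_k=\frac{D_k}{4\sqrt{\gamma_k\gamma_{k-1}}}\begin{pmatrix}1&0\\0&-\chi_k\end{pmatrix}.$$

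Choose $D_k=\sqrt{8\gamma_k\gamma_{k-1}}$ and set $z_k=\xi_k+\mathrm i(-1)^k\eta_k$. For $\chi_k=1$, omitting the noise,

$$\dot z_k=\mathrm i\nu_kz_k+z_{k-1}/\sqrt2,\qquad\nu_k=\big((-1)^kr_k/4+\mathrm i\big)/\gamma_k.$$

We take $\nu_1,\dots,\nu_4$ to be the roots of

$$q(\omega)=4(\omega^2-1)^2-1-\mathrm i(\omega^2-1)(8\omega-1).$$

Let us check that this is possible with $\gamma_k,r_k>0$. On the real axis, the zeros $\pm\sqrt{1/2},\pm\sqrt{3/2}$ of $\operatorname{Re}q$ interlace with the zeros $-1,\frac18,1$ of $\operatorname{Im}q$. Following the signs shows that $\arg q$ increases by $4\pi$, so all four roots lie in the upper half-plane.

On the imaginary axis, $\operatorname{Im}q(\mathrm iy)=-(1+y^2)$ never vanishes, and the net change of argument is zero. So two roots lie on each side of that axis. We assign those with negative real part to the odd nodes.

Four nodes now multiply $z$ by $a=1/q(\omega)$ and $\bar z$ by $b=1/\overline{q(-\omega)}$. We have

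$$|q|^2=1+(\omega^2-1)^2\left[16(\omega^2-1)^2+(8\omega-1)^2-8\right].$$

The bracket is at least $1$. Indeed, either $|8\omega-1|\ge3$, or $|\omega|<1/2$ and $16(\omega^2-1)^2\ge9$. Also $b/a=1-2\mathrm i(\omega^2-1)+O(\delta^2)$. This proves (E1).

A cut at the entrance of a cell projects orthogonally on $\xi$. A stretch of $n$ cells between two cuts therefore multiplies $\xi$ by $(a^n+b^n)/2$. Stretches of $1,2,4,\dots,L/2$ cells in succession form a *section*, with transfer function

$$F_L(a,b)=\prod_{n=1,2,4,\dots,L/2}\frac{a^n+b^n}2=\frac1L\sum_{s=0}^{L-1}a^sb^{L-1-s}.\tag{E2}$$

### Estimating the pass band.

Let $x\ge0$. Suppose that $|a|^2,|b|^2\le(1+cx^2)^{-1}$, and that $\theta=|\arg(b/a)|$ lies in $[cx,1]$ whenever $x\le c$. We claim that

$$|F_L(a,b)|^2\le(1+c'L^2x^2)^{-1}.\tag{E3}$$

For $x>c$, use $|F_L|^{-2}\ge(1+cx^2)^{L-1}\ge1+\binom{L-1}2c^2x^4$.

For $x\le c$, we have $|F_L(a,b)|\le|F_L(1,t)|$, where $t$ is whichever of $a/b$, $b/a$ has modulus at most one. If $L\theta\ge8$, the geometric sum in (E2) gives $|F_L|\le2/(L\sin\theta)\le4/(L\theta)$. If $L\theta<8$, the factor $n=L/8$ of the product gives $|F_L|\le\cos(L\theta/16)$. Both bounds imply (E3).

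### Nesting the filters for three or more species.

For $m\ge3$ we use general real matrices, take $B_k=1$, and call the coordinates *lanes*. With $z=\mathrm i\omega$ and $y=\omega^2-1\ge-1$, let

$$\alpha=z+(1+z^2)/2,\qquad\beta=z+(1+z^2)/3.$$

Both have negative real roots, so two nodes can apply $1/\alpha$ or $1/\beta$ to a lane. Let $\varrho(z)$ be a real stable quadratic with $|\varrho|^2=1-y+10y^2$. Its roots are not real. Two damped rotations of opposite senses apply $1/\varrho$ to a pair of lanes.

Partition the lanes into pairs and at most one triple. Three rounds of two nodes apply $1/(\varrho^2\alpha)$ to every lane: a pair receives $1/\varrho$ twice and $1/\alpha$ once, and in the triple the lanes take turns to receive $1/\alpha$. A fourth round applies $1/\alpha$ or $1/\beta$, as we choose for each lane. Thus $a=1/(\varrho^2\alpha^2)$ and $b=1/(\varrho^2\alpha\beta)$. Both have modulus one at $y=0$, and (E1) follows from

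$$|\varrho\alpha|^2\ge|\varrho\beta|^2=1+\frac{y^2(82+89y+10y^2)}9\ge1+\frac{y^2}3,\qquad\frac ba=1+\frac{\mathrm iy}{6\omega}+O(y^2).$$

We now define cells of level $j$ recursively. Such a cell keeps only the first $m-j$ lanes and multiplies each by $a_j$ or $b_j$, at our choice. Level $0$ is the base cell. Rotations and projections between cells are absorbed in the next link, which does not increase its norm, or in the final readout.

Fix a lane $s<m-j$. Erase lane $m-j$ and rotate these two lanes by $\pi/4$. Run $n$ cells of level $j$, applying $b_j$ to lane $m-j$ and $a_j$ to the others. Then rotate back and erase lane $m-j$ again. This multiplies lane $s$ by $(a_j^n+b_j^n)/2$ and the remaining lanes by $a_j^n$. Doing so for $n=1,2,4,\dots,L/2$ and for each $s$ multiplies all surviving lanes by

$$\varphi_j=F_L(a_j,b_j)\,a_j^{(m-j-2)(L-1)}.$$

If $j<m-2$, append $L$ further cells of level $j$. The result is a cell of level $j+1$, with $a_{j+1}=\varphi_ja_j^L$ and $b_{j+1}=\varphi_jb_j^L$. If $j=m-2$, append nothing. The result is a cell of level $m-1$, which we again call a section, with scalar transfer function $F=\varphi_{m-2}$. For $m=2$, $F$ is (E2).

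A cell of level $j$ has length $\asymp L^j$. Also $b_j/a_j=(b/a)^{L^j}$, unless both $a_j$ and $b_j$ vanish, in which case $\varphi_j=0$. Apply (E3) inductively with $x=L^j\delta$. The transfer matrix of every cell of level $j\le m-1$ then has squared norm at most $(1+cL^{2j}\delta^2)^{-1}$.

### Computing the variance and the line width.

For any $m\ge2$, take $\mu L$ sections in series and read the surviving lane. The integer $\mu\ge1$ is fixed at the end, and until then the constants do not depend on it. The length is $\Omega\asymp\mu L^m$.

A run of $n=k-l$ nodes contains at least $\lfloor cn/L^j\rfloor$ complete cells of level $j$ in its interior. The other factors of $\Phi_{kl}$ can be grouped into contractions, apart from a bounded number of single nodes. Hence

$$\|\Phi_{kl}\|^2\le C(1+cL^{2j}\delta^2)^{-\lfloor cn/L^j\rfloor},\qquad0\le j\le m-1.\tag{E4}$$

For $N\ge1$ we have $\int(1+x^2)^{-N}dx\le C/\sqrt N$. So a source at distance $n\ge L^j/c$ contributes at most $C(L^jn)^{-1/2}$ to the variance of node $k$. For each $n$ use the largest allowed $j$; the sources with $n<1/c$ contribute $O(1)$. The sources with $n<L^{m-1}/c$ then contribute at most $C\sqrt L$, and the others at most $C\sqrt{\mu L}$. Thus $G\le C\sqrt{\mu L}$.

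For the lower bound, note that $F$ is an average of monomials in $a,b$ of a common degree $O(L^{m-1})$. By (E1), their phases differ by $O(L^{m-1}\delta)$. Therefore $|F|\ge1-CL^{2m-2}\delta^2$ when $L^{m-1}\delta$ is small.

Let $l$ be the last node of a base cell. The transfer from a fictitious input at the entrance of the chain to node $l$ is a contraction, while the transfer to the readout is $F^{\mu L}$. Hence $|u^{\mathsf T}\Phi_{\Omega l}|\ge|F|^{\mu L}$. Summing over these $l$ gives

$$P(\omega)\ge c\,\Omega\qquad\text{for }\delta\le cL^{1-m}(\mu L)^{-1/2}.$$

Consequently $\sigma^2\asymp G\asymp\sqrt{\mu L}$ and $T\ge c\sqrt\mu\,L^{m-1/2}$.

It remains to bound the power at $\delta>w=L^{1/2-m}$. The sources with $n<L^{m-1}/c$ carry at most $C\sqrt L$ in all. For the others, summing the geometric series (E4) with $j=m-1$ bounds their spectrum by $CL^{1-m}\delta^{-2}$. Its integral over $\delta>w$ is at most $C\sqrt L$. So at most a fraction $C/\sqrt\mu$ of the power lies at $\delta>w$. Since $\Gamma(\tau)=\int P\cos(\omega\tau)\,d\omega/2\pi$,

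$$|\Gamma(\tau)/\sigma^2-\cos\tau|\le w|\tau|+C/\sqrt\mu.$$

Fix $\mu$ so that the last term is at most $\varepsilon/2$. Then $1/w\asymp G^{2m-1}$, which proves (5) and (8).

## Appendix F. Returning to the birth–death process.

We prove (6). Here $G\asymp V/\log^2V$ and $\Omega\le CV^4$. Call a quantity *negligible* if it decays faster than every power of $V$, uniformly for times up to $2V^6$.

Let $\zeta$ now collect the exact rescaled fluctuations. Let $\theta$ be the first time that a coordinate exceeds $2\kappa\sqrt V$ in modulus. For a small fixed $\kappa$, all arguments of $f$ stay in its linear range before $\theta$, and the drift is exactly $J\zeta$.

Let $M$ be the martingale obtained from $\zeta$ by subtracting its integrated drift. We count the initial roundings as preliminary jumps of $M$, made one at a time. All jumps have size $O(V^{-1/2})$, and distinct coordinates never jump together. The predictable variation of an excitatory coordinate grows at rate $(f(s_{x_k})+x_k)/\gamma_k$, and similarly for an inhibitory one. Define

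$$\tilde\zeta(\tau)=\int_{[0,\tau]}e^{(\tau-s)J}\,dM(s\wedge\theta).$$

This process has mean zero and equals $\zeta$ up to time $\theta$.

Each row $g(\tau)$ of $e^{\tau J}$ satisfies $\int_0^\infty|g|^2\le KG$. Its derivative is a bounded combination of at most four such rows, so $\sup|g|^2\le2\int|g||g'|\le CG$. For fixed $\tau$, a coordinate of $\tilde\zeta(\tau)$ is thus the final value of a martingale with jumps at most $C\sqrt{G/V}$ and predictable variation at most $CG$.

Bernstein's inequality [14] states that a martingale started at zero, with jumps at most $b$ and predictable variation at most $v$, exceeds $x$ in modulus with probability at most $2\exp[-x^2/(2v+2bx)]$. For each coordinate $e$ we obtain

$$\Pr\big(|\tilde\zeta_e(\tau)|>\kappa\sqrt V\big)\le2e^{-cV/G}\le2e^{-c\log^2V}.$$

Apply this on a time grid of spacing $1/V$. If no coordinate exceeds $\kappa\sqrt V$ at a grid point, an exit by the next grid point requires $cV$ jumps of one coordinate. Its jump rate before $\theta$ is at most $CV$, so this has probability at most $e^{-cV}$. A union bound shows that $\Pr(\theta\le2V^6)$ is negligible.

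The fourth moments of $\tilde\zeta$ are polynomial in $V$, by Bernstein's inequality. So are those of $\zeta$, because each population has birth rate at most $V$. By Cauchy–Schwarz, the two-time second moments of $\zeta$ and $\tilde\zeta$ differ negligibly.

Before $\theta$, the rate $f(s_{x_k})+x_k$ equals $1$ plus a bounded linear form in $\tilde\zeta/\sqrt V$, and likewise for $y_k$. Since $\langle\tilde\zeta\rangle=0$, the mean noise intensities of the stopped martingale differ negligibly from $1/\gamma_k$. By the martingale isometry, the second moments of $\tilde\zeta$ are those of (1) with the same initial condition, up to a negligible error.

Finally, $\|(z-J)^{-1}\|\le C^\Omega$ at distance at least $1/(2K)$ from the spectrum of $J$. Cauchy's formula gives $\|e^{\tau J}\|\le C^\Omega e^{-\tau/(2K)}$. For $\tau_0\ge V^5$, the second moments are therefore stationary up to a negligible error. Since $\sigma^2\ge c$, (5) implies (6).
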